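# Guaranteed Inference for Probabilistic Programs Whose Typical Runs Have Small Treewidth

Claude

*Autonomous unpublished manuscript*

## Abstract

The cost of factored inference is governed by the treewidth of the whole model, although one run of a lazy probabilistic program may use only a thin part of it. We show that, for guaranteed bounds with additive error, it is enough that most *runs* have small treewidth. Given a discrete program with random-access memory, described by tables of size $n$, our deterministic algorithm bounds its output probabilities in time $T^{O(k^3+k\log(nT)+\log(1/\varepsilon))}$. The bounds are always sound. Their gap is at most $\varepsilon$ plus the probability that a run exceeds $T$ steps or has a dependency graph of treewidth above $k$. For posteriors, the gap is divided by the probability of the evidence. Exact inference in this setting is #P-hard already for $k=2$. We also give models of size polynomial in $m$ on which our algorithm reaches any constant gap in time $m^{O(\log m)}$, while variable elimination and compilation to decomposable circuits need time $2^{\Omega(m)}$.

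## 1. INTRODUCTION

A probabilistic program decides at run time which random variables to look at. Its graphical model must contain every dependency that any run could use, so the model can be densely connected even when almost every run is nearly a tree.

Lazy factored inference (LFI) (Pfeffer et al., 2015) exploits one side of this fact. It expands a finite part of the model and gives the rest a special value $*$, which affects the answer only in runs that need it. This yields guaranteed bounds on a query, even for infinite models. However, LFI then passes the expansion to an exact algorithm such as variable elimination (VE), which pays for the dependencies of all runs at once. Belief propagation avoids that cost but loses the guarantee.

We ask whether guaranteed inference can pay only for the treewidth of a typical run. Two obstacles arise. First, different runs need different tree decompositions, and a sum over decompositions counts one run many times. Second, two parts of a run are independent only if they did not happen to use the same shared variable, and no small separator records which variables a part used. The second obstacle makes exact inference #P-hard even when each run has at most one cycle.

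We overcome both obstacles for additive error. Our algorithm, *sparsified lazy inference (SLI)*, is deterministic and applies to discrete programs with memoization, mutable arrays and computed addresses. It runs in quasi-polynomial time when most runs have polynomial length and polylogarithmic treewidth and the requested accuracy is inverse polynomial. Nothing is assumed about the graph of the whole model or about the remaining runs, which can only widen the bounds. We know of no earlier deterministic subexponential algorithm for this class, even at treewidth two.

Sampling can estimate the same probabilities in polynomial time, with some chance of being wrong. As with LFI, the aim here is bounds that hold with certainty. Our results concern complexity, and we report no implementation.

We begin with an example, then describe the four steps of SLI and state its guarantee. Lower bounds and related work follow. All proofs are in the supplement.

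## 2. SHARED TABLE EXAMPLE

Consider an $m\times m$ table of fair coins, where $m$ is a power of two. Each row picks one of its cells at random, and so does each column. The query combines the $2m$ selected values. In Figaro notation, with `index(m)` assembling a uniform index from $\log_2 m$ fresh coins:

```
val y = Array.fill(m, m)(Flip(0.5))
val rows = for (r <- 0 until m)
  yield Chain(index(m), (c: Int) => y(r)(c))
val cols = for (c <- 0 until m)
  yield Chain(index(m), (r: Int) => y(r)(c))
val query = (rows ++ cols).reduce(xor)
```

The model contains a subdivision of $K_{m,m}$, so its treewidth is at least $m$. Enumerating runs does not help, because each has probability at most $m^{-2m}$.

A single run is much simpler. Its dependencies form a tree, plus one edge for each cell picked by both its row and its column. Any $j$ given cells are all picked twice with probability at most $m^{-2j}$. The probability of $j$ or more extra edges is therefore at most $\binom{m^2}{j}m^{-2j}\le 1/j!$. So a run has treewidth above $k$ with probability at most $1/k!$, for every $m$.

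With `xor`, symmetry shows that the answer is close to $1/2$. Any other binary operation on a small set gives the same dependency graphs, and SLI handles all of them alike.

## 3. THE SLI ALGORITHM FOR PROBABILISTIC PROGRAMMING

We use a machine model that covers both lazy evaluation and imperative code.

**Definition 1 (Program).** *A program has finitely many states, including an initial state, and finitely many values, including a blank. Memory cells are initially blank. Each state $s$ names a cell $r(s)$ to read, and may name a cell and a value to write. A step in state $s$ reads a value $v$ from $r(s)$, performs the write, and moves to $s'$ with rational probability $P(s'\mid s,v)$. The size $n$ is the length of these tables.*

The state plays the role of the registers and does not include the memory. A random-access machine with a constant number of $O(\log T)$-bit registers has $n$ polynomial in $T$ and in the length of its code.

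One reserved cell is never written, and steps with nothing to read use it. Some states are *final*: they read the reserved cell, write nothing, and move to themselves. Each final state has an outcome, which is true, false or reject. Rejection means that the evidence failed. A soft constraint with values in $[0,1]$ is implemented by rejecting at random. We write $\pi_o$ for the probability of halting with outcome $o$. The posterior of the query is $\pi_{\rm true}/(\pi_{\rm true}+\pi_{\rm false})$.

**Definition 2 (Run Graph).** *The graph of a $T$-step run has vertex set $[T]=\{1,\dots,T\}$. Step $t$ is joined to step $t-1$ and to the last earlier step that wrote the cell it reads, when these exist. We write $\delta(T,k)$ for the probability that the program has not halted after $T$ steps or that this graph has treewidth greater than $k$.*

The idea behind SLI is to replace a factor by a weighted list of actual pieces of runs. When two lists are multiplied, we inspect each pair of pieces and discard it if they disagree about memory. The surviving pairs form a bipartite graph. Any fixed remainder of the run agrees with a pair exactly when it agrees with each member, so it sees only the weight between two vertex sets of this graph. A cut sparsifier preserves all such weights with few edges. The length of a product is then proportional to the *sum* of the two lengths.

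SLI has four steps:

1. Break runs into records.
2. Build a shallow grammar that derives each run of small treewidth exactly once.
3. Pass sparsified lists up the grammar.
4. Turn the resulting weights into bounds.

## 4. THE STEPS OF SLI

Fix a program, integers $T\ge2$ and $k\ge1$, and a number $\varepsilon\le1/2$ that is a power of two.

### 4.1 STEP 1: BREAK RUNS INTO RECORDS

A *record* is a tuple $(t,s,p,v,s')$ with $0\le p<t\le T$. It claims that step $t$ starts in state $s$, reads the value $v$ written at time $p$, and moves to $s'$. We require that $s$ is initial if $t=1$ and that $v$ is blank if $p=0$. The *weight* of the record is $P(s'\mid s,v)$. Its *parents* are the nonzero times among $t-1$ and $p$. There are at most $T^2n^3$ records.

Records $(t_1,s_1,p_1,v_1,s_1')$ and $(t_2,s_2,p_2,v_2,s_2')$ with $t_1<t_2$ *conflict* in any of the following cases:

- (C1) $t_2=t_1+1$ and $s_2\ne s_1'$.
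- (C2) $p_2=t_1$ and $s_1$ does not write $v_2$ to $r(s_2)$.
- (C3) $p_2<t_1$ and $s_1$ writes to $r(s_2)$.

Case (C3) can involve steps that are far apart in the run graph. It is the reason ordinary message passing fails.

A *fragment* on $U\subseteq[T]$ consists of one record for each time in $U$. Its weight $w$ is the product of their weights. It is *consistent* if no two of its records conflict.

**Proposition 1.** *(a) The consistent fragments on $[T]$ correspond bijectively to the $T$-step runs, and the weight of each is its probability.*

*(b) Let $\beta$ be a fragment on $B$, and let $W$ be disjoint from $B$. Consider the fragments $\alpha$ on $W$ such that $\alpha\cup\beta$ is consistent and all parents of records of $\alpha$ lie in $W\cup B$. Their total weight is at most 1.*

### 4.2 STEP 2: BUILD THE GRAMMAR

This step looks only at parents and ignores conflicts. Let $K=6(k+1)$.

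An *interface* $I=(U,b)$ consists of a nonempty set $U\subseteq[T]$ and a fragment $b$ on a disjoint set $B$. We require that $|B|\le2K+1$ and that every time in $[T]$ next to a time in $U$ lies in $U\cup B$. Thus $U$ is a union of maximal intervals of $[T]\setminus B$, and there are $(nT)^{O(k)}$ interfaces.

A *filling* of $I$ is a fragment $\alpha$ on $U$ whose parents all lie in $U\cup B$. Its graph $G(\alpha)$ has vertex set $U\cup B$. It joins the time of each record of $\alpha\cup b$ to that record's parents, keeping only edges with both ends in $U\cup B$ and at least one end in $U$.

A *coloring* is a map $\varphi:U\cup B\to\{0,1,2\}$ under which no edge joins a 0 to a 2. The vertices colored 1 thus form a separator. A coloring *obeys* a partial map $\chi$ if $\varphi(z)\in\{\chi(z),1\}$ wherever $\chi$ is defined.

#### 4.2.1 Canonical moves

The *move* of a filling $\alpha$ is the following coloring.

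1. **Halving, when $|B|\le K$.** Give color 1 to $B$ and to the midpoint, rounded down, of each maximal interval of $U$. Give color 0 to the rest.
2. **Splitting, when $|B|>K$.** Call $\chi:B\to\{0,1,2\}$ *balanced* if it uses each of 0 and 2 at most $2|B|/3$ times. Take the lexicographically first balanced $\chi$ obeyed by some coloring with at most $k+1$ ones. Among the colorings that obey $\chi$ with the fewest ones, take the pointwise largest. If there is no such $\chi$, then $\alpha$ has no move.

The largest coloring exists. The pointwise maximum and minimum of two colorings obeying $\chi$ are again such colorings, and together they have as many ones as the original two. Hence the optimal colorings are closed under maximum.

Given the move $\varphi$, define, for $j\in\{0,2\}$,

$$X=U\cap\varphi^{-1}(1),\qquad U_j=U\cap\varphi^{-1}(j),\qquad B_j=(B\cap\varphi^{-1}(j))\cup\varphi^{-1}(1).$$

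Let $x=\alpha|_X$. For each nonempty $U_j$, the *child* $\alpha_j=\alpha|_{U_j}$ is a filling of the interface $I_j=(U_j,(b\cup x)|_{B_j})$. Indeed, all neighbors of $U_j$ lie in $U_j\cup B_j$. Halving gives $|B_j|\le2K+1$, and splitting gives

$$|B_j|\le \tfrac23|B|+k+1\le\tfrac56|B|.\tag{1}$$

The edges of $G(\alpha_j)$ are exactly the edges of $G(\alpha)$ with an end in $U_j$. A filling is *good* if it has a move and all its children are good. This recursion terminates by Lemma 1 of the supplement.

#### 4.2.2 Types and productions

A move depends on the whole filling, so we need a short summary of each child that preserves the choice. The *terminals* $Z(I)$ are the times in $B$ and the left endpoints of the maximal intervals of $U$.

**Definition 3 (Type).** *The type of a filling $\alpha$ maps each $\chi:Z(I)\to\{0,1,2\}$ to*

$$\tau_\alpha(\chi)=\min_{\varphi\text{ obeys }\chi}\Big(\big|\{u\notin Z(I):\varphi(u)=1\}\big|+2\,\big|\{z\in Z(I):\varphi(z)\ne\chi(z)\}\big|\Big),$$

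*where $\varphi$ ranges over colorings of $G(\alpha)$.*

The *symbols* of the grammar are the pairs $A=(I,\tau_\alpha)$ with $\alpha$ a good filling of $I$. We write $U(A)$, $b(A)$ and $B(A)$ for the parts of $I$. Each good filling contributes a production

$$A\to x\,A_0\,A_2,\qquad A_j=(I_j,\tau_{\alpha_j}),$$

labeled by its move. Absent children are omitted, and identical productions are listed once. The *yield* of a derivation is the union of the fragments $x$ in its productions. All fillings of $([T],\emptyset)$ have the zero type, so this interface gives a single start symbol $S$.

**Proposition 2.** *(a) Taking yields is a bijection from the complete derivations of $(I,\tau)$ to the good fillings of $I$ with type $\tau$.*

*(b) Every run whose graph has treewidth at most $k$ is a good filling of $([T],\emptyset)$.*

*(c) The grammar is acyclic and has height $O(\log T)$. Its number $M$ of productions, and the time to construct it, are at most $2^{O(k^3)}(nT)^{O(k)}$.*

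### 4.3 STEP 3: PASS SPARSIFIED LISTS

We use a theorem of Batson, Spielman, and Srivastava (2012). For $d>1$, every weighted graph on $q$ vertices has a reweighted subgraph with at most $\lceil d(q-1)\rceil$ edges in which each cut has between 1 and $(\sqrt d+1)^2/(\sqrt d-1)^2$ times its original weight. The subgraph can be found in deterministic polynomial time.

In a bipartite graph, the weight between a set $L$ on one side and a set $R$ on the other is

$$\tfrac12\big(\mathrm{cut}(L)+\mathrm{cut}(R)-\mathrm{cut}(L\cup R)\big).$$

So $O(q/\theta^2)$ edges suffice to preserve all these weights to within $\theta$ times the total weight. We call this operation *$\theta$-sparsification*.

Step 3 is carried out once for each outcome $o$. First set to zero the weight of every record at time $T$ that does not move to a final state with outcome $o$. Lowering weights preserves Proposition 1(b). Put $\eta=\varepsilon/(12M)$. Then process the symbols, children first, and compute a weighted list $\nu_A$ for each symbol $A$:

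1. For each production $A\to x\,A_0\,A_2$, form a bipartite graph on the lists $\nu_{A_0}$ and $\nu_{A_2}$. An absent child is represented by the empty fragment with weight 1.
2. Join $\alpha_0$ to $\alpha_2$ if $x\cup\alpha_0\cup\alpha_2\cup b(A)$ is consistent. The edge stands for the fragment $x\cup\alpha_0\cup\alpha_2$ and has weight $w(x)\,\nu_{A_0}(\alpha_0)\,\nu_{A_2}(\alpha_2)$.
3. Apply $(\eta/4)$-sparsification to each graph, and let $\nu_A$ consist of all remaining edges.
4. Round the weights down to multiples of $2^{-h}$, where $h$ is least such that $2^{-h}$ times the length of the list is at most $\eta/2$.

Let $g_o$ be the probability that the $T$-step run is good and halts with outcome $o$. Let $\hat g_o$ be the total weight of $\nu_S$.

**Proposition 3.** *We have $|\hat g_o-g_o|\le\varepsilon/6$, and Step 3 takes time $(nTM/\varepsilon)^{O(\log T)}$.*

### 4.4 STEP 4: PRODUCE THE BOUNDS

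Set $\ell_o=\max(0,\hat g_o-\varepsilon/6)$ and $\ell_*=1-\sum_o\ell_o$. As in LFI, $\ell_*$ is mass that might belong to any outcome. SLI returns $[\ell_o,\ell_o+\ell_*]$ for $\pi_o$, and for the posterior it returns

$$\left[\frac{\ell_{\rm true}}{1-\ell_{\rm reject}},\ \ 1-\frac{\ell_{\rm false}}{1-\ell_{\rm reject}}\right].\tag{2}$$

## 5. ANALYSIS

The main theorem places no condition on the program. The treewidth of its runs affects only how tight the bounds are.

**Theorem 1.** *On a program of size $n$, SLI is deterministic and runs in time*

$$T^{\,O(k^3+k\log(nT)+\log(1/\varepsilon))}.$$

*Its output satisfies $\ell_o\le\pi_o\le\ell_o+\ell_*$ for every outcome $o$, and*

$$\ell_*\le\delta(T,k)+\varepsilon .$$

*If $\pi_{\rm true}+\pi_{\rm false}>0$, the interval (2) contains the posterior and has length at most $(\delta(T,k)+\varepsilon)/(\pi_{\rm true}+\pi_{\rm false})$.*

We now apply this to the models that LFI produces. An *expansion* is a finite acyclic collection of elements, given by explicit tables. Each element is atomic, a `Chain`, an `Apply` with at most two arguments, or unexpanded. A root element tests the evidence and computes the query, returning true, false or reject.

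Lazy evaluation starts by forcing the root. Forcing `Chain(X,F)` forces `X` and then the element that `F` selects. Forcing an `Apply` forces its arguments. Values are memoized. LFI gives the root the value $*$ exactly when an unexpanded element is forced. The *demand graph* of an evaluation joins each forced element to the elements it forces, including those whose values were already memoized.

**Corollary 1.** *For an expansion of size $n$, let $\delta_k$ be the probability that lazy evaluation forces an unexpanded element or has a demand graph of treewidth above $k$. Sound bounds on the distribution of the root in the full model, with $\ell_*\le\delta_k+\varepsilon$, can be computed deterministically in time $n^{O(k^3+k\log n+\log(1/\varepsilon))}$.*

Demand graphs are subgraphs of the graph of the expansion, so their treewidth is never larger. In the shared table example $\delta_k\le1/k!$. Any constant gap is therefore reached in time $m^{O(\log m)}$, and any inverse polynomial gap in quasi-polynomial time.

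The theorem also covers recursion through cyclic data, such as path queries in probabilistic graphs. Suppose each arc of a directed graph is present independently with a given rational probability. Let $R$ be the random set of vertices reachable from a source. Define the *surplus* as the number of present arcs with tail in $R$, minus $|R|-1$.

**Corollary 2.** *For such a graph with description length $n$, bounds on the probability of reaching a target, with gap at most $\varepsilon+\Pr[\text{surplus}>k]$, can be computed deterministically in time $n^{O(k^3+k\log n+\log(1/\varepsilon))}$.*

## 6. LOWER BOUNDS

### 6.1 EXACT AND RELATIVE ANSWERS

The additive form of Theorem 1 is needed even for runs with a single cycle.

**Theorem 2.** *Consider fully expanded models in which every demand graph has at most one cycle, and hence treewidth at most 2. Computing $\pi_{\rm true}$ for these models is #P-hard, and deciding whether $\pi_{\rm true}>0$ is NP-hard.*

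Unless NP has quasi-polynomial algorithms, relative error is therefore out of reach in quasi-polynomial time. So is a running time quasi-polynomial in $n$ and $\log(1/\varepsilon)$.

### 6.2 VARIABLE ELIMINATION AND KNOWLEDGE COMPILATION

A *decomposable circuit* (DNNF) is an AND/OR circuit over literals in which the inputs of each AND gate mention disjoint sets of variables. It *certifies* mass $q$ for an outcome if it implies that outcome and holds with probability $q$. Sets of explanations, ordered decision diagrams and d-DNNFs are all such circuits. So is the trace of VE on any LFI expansion of the example.

**Theorem 3.** *In the shared table example with $m\ge2048$, a decomposable circuit over the coins that certifies mass $q$ for either value of the query has size at least $q\,(40/39)^{m/80}$. In particular, LFI with VE needs $2^{\Omega(m)}$ operations to reach gap $1/2$, for every expansion and elimination order.*

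### 6.3 OTHER CLASSES OF RUNS

Among minor-closed restrictions on demand graphs, any extension past bounded treewidth would derandomize all of polynomial time.

**Proposition 4.** *Let $\mathcal C$ be a minor-closed class of graphs with unbounded treewidth. Suppose a deterministic quasi-polynomial algorithm gives sound bounds with gap below $1/3$ for fully expanded models whose demand graphs all lie in $\mathcal C$. Then every problem in promise-BPP has a deterministic quasi-polynomial algorithm.*

## 7. DISCUSSION AND RELATED WORK

### 7.1 CONNECTION TO CONTEXT-SPECIFIC INFERENCE

The idea that each possible world has its own dependencies underlies context-specific independence (Boutilier et al., 1996; Poole and Zhang, 2003) and contingent Bayesian networks (Milch et al., 2005). Explanation search (Poole, 1993), Dice (Holtzen, Van den Broeck, and Millstein, 2020) and lazy knowledge compilation (Bowers et al., 2025) exploit it by building decomposable representations. Theorem 3 shows that such representations can be huge when typical runs have constant treewidth.

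Peterseim and Lopuhaä-Zwakenberg (2026) give an algorithm for discrete programs that is fixed-parameter tractable in the treewidth of the primal graphs of their functions. It is much faster than SLI where it applies, and its cost is polynomial in the number of digits of accuracy. Its parameter is static, however, and is large when dependencies are chosen at run time from many possibilities.

### 7.2 OTHER RELATED WORK

Madhusudan and Parlato (2011) used the treewidth of runs to explain why emptiness is decidable for many automata with stacks and queues. There, the validity of a run can be checked by a tree automaton on its decomposition. With addressable memory, condition (C3) makes even emptiness NP-hard at treewidth two.

Step 2 builds on separator-based decompositions of logarithmic depth (Bodlaender, 1988) and on the use of gammoids to summarize cuts (Kratsch and Wahlström, 2014). Our addition is a canonical decomposition that these summaries preserve.

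Replacing a product by a sparse graph comes from the generator of Impagliazzo, Nisan, and Wigderson (1994) and from derandomized squaring (Rozenman and Vadhan, 2005). Those constructions put expanders on a fixed communication structure. In SLI the structure is random, and the graph being sparsified is the compatibility relation between pieces of runs. Passing weighted samples up a tree also resembles divide-and-conquer sequential Monte Carlo (Lindsten et al., 2017).

The proof of Theorem 2 is related to the hardness of paths with forbidden pairs (Gabow, Maheshwari, and Osterweil, 1976). Theorem 3 uses the rectangle method of Bova et al. (2016), which de Colnet and Mengel (2020) combined with discrepancy bounds to study approximate compilation.

## 8. CONCLUSION AND FUTURE WORK

We have shown that small treewidth of typical runs suffices for guaranteed additive bounds in quasi-polynomial time. This holds although exact inference is #P-hard under the same condition and decomposable circuits can be exponentially large.

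Two quantitative questions remain open. One is whether the running time can be made polynomial for fixed $k$. The other is whether $k^3$ can be replaced by $k$. It would also be useful to learn whether lists sparsified by cheap heuristics give good bounds in practice.

## SUPPLEMENT

### A. PROOF OF PROPOSITION 1

For (b), choose the records of $\alpha$ in order of time. Suppose those before time $t\in W$ are fixed.

The state $s$ is determined: either $t=1$, or $t-1\in W\cup B$ and (C1) applies. Since $p\in W\cup B\cup\{0\}$, conditions (C2) and (C3) force $p$ to be the last time before $t$ in $W\cup B$ whose record writes to $r(s)$, or 0 if there is none. This also determines $v$. Only $s'$ is free, and its weights sum to 1. Summing out the records from last to first gives a total of at most 1.

For (a), take $W=[T]$. The same argument shows that in a consistent fragment each $p$ and $v$ is the one the machine would obtain from the given sequence of states. Conversely, the records of a run do not conflict. The weight is the product of the transition probabilities. ∎

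### B. PROOF OF PROPOSITION 2

**Lemma 1.** *Suppose each interface in a sequence is a child interface of some filling of the preceding one. Then the sequence has length $O(\log T)$.*

*Proof.* The length of the longest interval of $U$ never increases, and halving takes it from $L$ to at most $\lfloor L/2\rfloor$. So there are at most $\log_2T+1$ halvings. By (1) and $(5/6)^5(2K+1)\le K$, there are at most five consecutive splittings. ∎

In particular, no interface repeats in such a sequence.

**Lemma 2.** *The fillings of one interface have $2^{O(k^3)}$ distinct types.*

*Proof.* Write $Z=Z(I)$, so $|Z|\le4K+3$. Give terminals weight 2 and other vertices weight 1. Call a path *crossing* if it runs from $\chi^{-1}(0)$ to $\chi^{-1}(2)$ and has no terminal in its interior.

We claim that $\tau_\alpha(\chi)$ is the least weight of a vertex set meeting all crossing paths. If $\varphi$ obeys $\chi$, then $\varphi^{-1}(1)\setminus\chi^{-1}(1)$ is such a set, and its weight is the cost of $\varphi$ in Definition 3. Conversely, given such a set, color it and $\chi^{-1}(1)$ with 1. No remaining component meets both $\chi^{-1}(0)$ and $\chi^{-1}(2)$, since a shortest path between them would be crossing. So each component can be colored 0 or 2 in a way that obeys $\chi$.

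Now direct every edge of $G(\alpha)$ both ways. Replace each terminal by two *source* copies, which keep only its outgoing arcs, and two *sink* copies, which keep only its incoming arcs. Let $Q$ be the set of all source copies. Let $Q_0$ be the source copies of $\chi^{-1}(0)$ and $R_2$ the sink copies of $\chi^{-1}(2)$. A minimal vertex set meeting all paths from $Q_0$ to $R_2$ contains both or neither of any two twin copies. By Menger's theorem, $\tau_\alpha(\chi)$ is therefore the largest number of vertex-disjoint paths from $Q_0$ to $R_2$.

Call a set of copies independent if it is the set of endpoints of vertex-disjoint paths starting in $Q$, where paths of length zero are allowed. This defines a gammoid on $4|Z|$ elements, and gammoids are representable matroids (Mason, 1972; Lindström, 1973). The set $Q\setminus Q_0$ is independent, and its elements can only be reached by paths of length zero. Extending it to a basis of $(Q\setminus Q_0)\cup R_2$ shows that

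$$\operatorname{rank}\big((Q\setminus Q_0)\cup R_2\big)=|Q\setminus Q_0|+\tau_\alpha(\chi).$$

So the matroid determines the type. For $q\ge12$ there are at most $2^{q^3/4}$ representable matroids on a given $q$-element set (Nelson, 2018). ∎

**Lemma 3 (Replacement).** *Let $\alpha$ be a filling of $I$ with move $\varphi$. For each child $\alpha_j$, let $\alpha'_j$ be a filling of $I_j$ of the same type. Then $\alpha'=x\cup\alpha_0'\cup\alpha_2'$ is a filling of $I$ with the same type and the same move as $\alpha$.*

*Proof.* The fragment $\alpha'$ is a filling because $U_j\cup B_j\subseteq U\cup B$.

Call an edge with both ends in $B\cup X$ a *skeleton* edge. The graphs $G(\alpha)$ and $G(\alpha')$ have the same skeleton edges. The other edges of $G(\alpha')$ are exactly those of the graphs $G(\alpha'_j)$. Indeed, an edge created by a record of $\alpha_j'$ lies in $G(\alpha'_j)$. An edge into $U_j$ created by a record of $b\cup x$ is also in $G(\alpha)$, so the time of that record lies in $B_j$.

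Put $Y=B\cup X\cup Z(I_0)\cup Z(I_2)$, omitting absent children. Then $Z(I)\subseteq Y$ and $Y\cap(U_j\cup B_j)=Z(I_j)$.

Let $\chi$ be a partial map on $Y$. Let $c:U\cup B\to\{0,1,2\}$ be prices with $c=1$ outside $Y$. Consider minimizing the total price of the ones, over colorings of $G(\alpha')$ that obey $\chi$. For each $\psi:Y\to\{0,1,2\}$ that obeys $\chi$ and has no skeleton edge joining 0 to 2, define

$$F(\psi)=\sum_{y:\psi(y)=1}c(y)+\sum_j\tau_{\alpha_j}\big(\psi|_{Z(I_j)}\big).$$

Every coloring that obeys $\chi$ costs at least the value of $F$ at its restriction to $Y$.

Conversely, given $\psi$, choose colorings of the graphs $G(\alpha_j')$ that attain the type values in $F(\psi)$. Let $\Delta$ be the set of terminals at which either one differs from $\psi$. Use color 1 on $\Delta$, use $\psi$ on $Y\setminus\Delta$, and use the chosen colorings outside $Y$. Changing a color to 1 never violates an edge or obedience. So this is a coloring that obeys $\chi$, and its cost is at most

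$$F(\psi)-\sum_{y\in\Delta}\big(2-c(y)\big).$$

Hence the optimal cost is $\min F$. If $c\equiv1$, a minimizer $\psi$ must have $\Delta=\emptyset$. In that case the minimizers of $F$ are exactly the restrictions to $Y$ of optimal colorings. Both conclusions hold equally for $G(\alpha)$, with the same $F$.

To compare types, let $\chi$ be defined on $Z(I)$. Use price 0 on $\chi^{-1}(1)$, price 2 on the rest of $Z(I)$, and price 1 elsewhere. This gives $\tau_{\alpha'}(\chi)=\tau_\alpha(\chi)$.

To compare moves, note first that halving depends only on $I$. For splitting, use $c\equiv1$. The two fillings select the same $\chi$ and have the same least number of ones. Their optimal colorings have the same restrictions to $Y$, so the largest ones, $\varphi$ and $\varphi'$, agree on $Y$. All ones of $\varphi$ lie in $Y$, so $\varphi'$ has no further ones. Each maximal interval of $U_j$ is then a path in $G(\alpha')$ without ones, and its left endpoint has color $j$. The whole interval therefore has color $j$, and $\varphi'=\varphi$. ∎

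*Proof of Proposition 2.* The grammar is acyclic with height $O(\log T)$ by Lemma 1.

(a) We use induction on height. Every good filling has a derivation by construction. Conversely, consider a complete derivation of $(I,\tau)$. Its subderivations yield good fillings of the child interfaces, with the stated types. By Lemma 3, the whole yield is a filling of type $\tau$ whose move is the label of the top production. So the yield is good, and it determines the top production. By induction it determines the subderivations too.

(b) Every graph met in the recursion is a subgraph of the run graph, so it has treewidth at most $k$. In such a graph, for any vertex set $B$, one can delete at most $k+1$ vertices and divide the rest into two parts, with no edge between them, each containing at most $2|B|/3$ vertices of $B$ (Cygan et al., 2015, Section 7.6). This gives a coloring with at most $k+1$ ones whose restriction to $B$ is balanced. So a move always exists.

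(c) A coloring is constant on each interval of $U$ that contains no ones. So there are only $T^{O(k)}$ candidates for a coloring with $O(k)$ ones. Moves have $O(k)$ ones. So do the minimizers in Definition 3, because $\tau_\alpha\le2|Z(I)|$. Moves and types can therefore be computed by exhaustive search in time $(nT)^{O(k)}$.

A production is specified by $I$, $\varphi$, $x$ and at most three types. Lemma 2 then gives the bound on $M$.

To construct the grammar, keep one representative filling for each symbol found so far. In each round, try every $I$, candidate $\varphi$ and $x$, with every choice of known symbols for the child interfaces. Glue the representatives to $x$. If the result is a filling of $I$ with move $\varphi$, compute its type and record the production. Every recorded production belongs to the grammar. By Lemma 3, every production is found once its child symbols are known. So $O(\log T)$ rounds suffice. ∎

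### C. PROOF OF PROPOSITION 3

A *partial derivation* from $A$ may leave some symbols unexpanded, and we call these its *holes*. It is *consistent* if its yield together with $b(A)$ is consistent. We use two facts.

- No symbol occurs twice in a partial derivation. Along a branch this follows from Lemma 1. Symbols on different branches have disjoint nonempty sets $U$.
- For every symbol $C$ that occurs, $b(C)$ is contained in the union of $b(A)$ and the yield. This holds because the boundary of a child is contained in $b\cup x$.

**Lemma 4.** *For any symbol $A$ and set of symbols $H$, the consistent partial derivations from $A$ whose set of holes is exactly $H$ have total yield weight at most 1.*

*Proof.* Assume that such a partial derivation exists. All the yields are fragments on the same set $V=U(A)\setminus\bigcup_{C\in H}U(C)$.

Fix a complete derivation of each hole, and use these to complete the partial derivations. By Proposition 2(a), the yield determines the completed derivation. Cutting it at $H$ recovers the partial one. So distinct partial derivations have distinct yields.

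Let $\beta=b(A)\cup\bigcup_{C\in H}b(C)$. This is a fixed fragment on a set $B^*\subseteq V\cup B(A)$. Let $\alpha$ be the yield of a completed derivation and let $C\in H$. By induction along the branch to $C$, every edge of $G(\alpha)$ with an end in $U(C)$ has its other end in $U(C)\cup B(C)$. A record at a time in $W=V\setminus B^*$ therefore has no parent in any hole, so its parents lie in $W\cup B^*$.

By Proposition 1(b), the restrictions of the yields to $W$ have total weight at most 1. The remaining records of each yield are fixed by $\beta$ and have weight at most 1. ∎

*Error.* Number the symbols $A_1,\dots,A_N$ in the order processed, so $N\le M$. Let $J_A$ be the weighted list of all edges formed for $A$, before sparsification. For a fragment $\gamma$ on times outside $U(A)$, let $J_A[\gamma]$ and $\nu_A[\gamma]$ be the total weights of the entries that have no conflict with $\gamma$.

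Consider one production. If $x$ conflicts with $\gamma$, none of its edges counts. Otherwise the edges that count are those between the $\alpha_0$ that do not conflict with $\gamma$ and the $\alpha_2$ that do not conflict with $\gamma$. Sparsification changes their weight by at most $\eta/4$ times the total weight of that graph. Summing over productions and adding the rounding error, we obtain

$$\big|\nu_A[\gamma]-J_A[\gamma]\big|\le\eta\quad\text{for all }\gamma,\text{ provided }J_A\text{ has total weight at most }2.\tag{3}$$

Define weighted grammars $\Gamma_0,\dots,\Gamma_N$. In $\Gamma_i$, each symbol $A$ among $A_1,\dots,A_i$ is rewritten directly to an entry $\alpha$ of its list, with weight $\nu_A(\alpha)$. The other symbols keep their productions, with weight $w(x)$. The weight of a derivation is the product of the weights of its productions. The two facts above still hold in $\Gamma_i$.

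For $H\subseteq\{A_{i+1},\dots,A_N\}$, let $\mu_i(A,H)$ be the total weight in $\Gamma_i$ of the consistent partial derivations from $A$ with set of holes $H$. We show by induction on $i$ that, for all such $A$ and $H$,

$$\mu_i(A,H)\le(1+\eta)^i.\tag{4}$$

The case $i=0$ is Lemma 4. Assume (4) for $i-1$. The total weight of $J_{A_i}$ is $\mu_{i-1}(A_i,\emptyset)\le(1+\eta)^M\le2$, so (3) holds for $A_i$.

Partial derivations that do not contain $A_i$ contribute equally to $\mu_{i-1}(A,H)$ and $\mu_i(A,H)$. Any other one splits uniquely into an outer partial derivation, with holes $H\cup\{A_i\}$, and a derivation from $A_i$. The latter has no holes, because descendants of $A_i$ have smaller indices. The outer derivations and their weights are the same in both grammars.

Fix an outer derivation, and let $\gamma$ be its yield together with $b(A)$. Then $b(A_i)\subseteq\gamma$. If $\gamma$ is inconsistent, it has no consistent extension. Otherwise the derivations from $A_i$ that extend it consistently have total weight $J_{A_i}[\gamma]$ in $\Gamma_{i-1}$ and $\nu_{A_i}[\gamma]$ in $\Gamma_i$. By (3),

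$$\big|\mu_i(A,H)-\mu_{i-1}(A,H)\big|\le\eta\,\mu_{i-1}(A,H\cup\{A_i\})\le\eta(1+\eta)^{i-1}.\tag{5}$$

This proves (4) for $i$.

Propositions 1(a) and 2(a) give $\mu_0(S,\emptyset)=g_o$, and $\mu_N(S,\emptyset)=\hat g_o$ by definition. Summing (5) over $i$ gives

$$|\hat g_o-g_o|\le(1+\eta)^N-1\le2\eta M=\varepsilon/6.$$

*Time.* Suppose the lists of all children of $A$ have length at most $L\ge1$. Each production leaves $O(L/\eta^2)$ edges, so $\nu_A$ has length $O(ML/\eta^2)$. Since the height is $O(\log T)$, every list has length $(M/\varepsilon)^{O(\log T)}$. Rounding keeps the bit length of each stored weight logarithmic in this bound. The total work is polynomial in this bound, $n$ and $T$. ∎

### D. PROOFS FOR SECTION 5

*Proof of Theorem 1.* The running time follows from Propositions 2(c) and 3. Proposition 3 also gives

$$g_o-\varepsilon/3\le\ell_o\le g_o\le\pi_o.$$

By Proposition 2(b), $\sum_og_o\ge1-\delta(T,k)$. Hence $\ell_*\le\delta(T,k)+\varepsilon$. Since $\sum_o\pi_o\le1$, we have $\pi_o\le1-\sum_{o'\ne o}\ell_{o'}=\ell_o+\ell_*$.

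Finally, $\pi_{\rm true}+\pi_{\rm false}\le1-\ell_{\rm reject}$. So $\ell_o/(1-\ell_{\rm reject})$ is a lower bound on the posterior of each truth value $o$, which gives (2). The length of that interval is $\ell_*/(1-\ell_{\rm reject})$. ∎

*Proof of Corollary 1.* Implement lazy evaluation with three cells per element, holding its memoized value, its return address and its first argument. To force an element, the caller reads its memo cell and enters its code only if that cell is blank. On reaching an unexpanded element, the program loops without halting.

By acyclicity and memoization, the code of each element runs at most once. It takes $O(1)$ steps outside its calls. A state holds $O(1)$ element names and values. So the program has size $n^{O(1)}$, and some $T=O(n)$ covers all halting runs.

Charge each step to the element being evaluated, with memo lookups charged to the caller. Each edge of the run graph joins steps charged to the same element or to neighbors in the demand graph. Take a tree decomposition of the demand graph of width $k$, and replace each element by its $O(1)$ steps. This gives a decomposition of the run graph of width $O(k)$. Steps after halting only add a pendant path.

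Now apply Theorem 1. An evaluation that forces no unexpanded element is also an evaluation of the full model, so each $\ell_o$ is a lower bound there too. The upper bounds follow as before. ∎

*Proof of Corollary 2.* Run depth-first search from the source, halting if the target is entered. On entering a vertex, write a mark and a return address. Sample each outgoing arc in turn, and read the mark of its head only if the arc is present. On leaving the vertex, read the return address.

The edges created by return addresses are properly nested along the time path. Together with that path they form an outerplanar graph, which has treewidth at most 2. Every other edge comes from a present arc into a vertex already marked, and the number of these is at most the surplus. Adding an edge raises treewidth by at most one. Apply Theorem 1 with $k+2$ and $T=O(n)$. ∎

### E. PROOFS FOR SECTION 6

*Proof of Theorem 2.* Take a 3-CNF formula with $v$ variables and $c$ clauses. For each of the $3c$ occurrences $e$ of a variable, create two fair coins $Y_{e,0}$ and $Y_{e,1}$. The model has two phases.

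1. For each variable $i$, flip a fresh coin $z_i$. For each occurrence $e$ of $i$, read $Y_{e,1-z_i}$ and return false unless it is 0.
2. For each clause, flip a fresh coin $a_e$ for each of its three occurrences. Return false unless these values satisfy the clause. Then read each $Y_{e,a_e}$ in turn, and return false unless it is 1.

If both phases finish, return true. This is a branching program of polynomial size. Each node is a `Chain` that reads one coin and selects the next node.

A coin is read twice only when $a_e\ne z_i$ for an occurrence $e$ of $i$. That coin is known to be 0, so the evaluation stops at once. Every demand graph is thus a path with pendant coins, plus at most one edge.

The result is true exactly when $z$ satisfies the formula, all $3c$ coins $a_e$ agree with $z$, and $6c$ distinct coins $Y$ have prescribed values. So $\pi_{\rm true}$ is $2^{-v-9c}$ times the number of satisfying assignments. ∎

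*Proof of Theorem 3.* A *balanced rectangle* is a conjunction of two functions on complementary sets of variables, each set containing at least a third of the variables. A decomposable circuit of size $s$ computes a disjunction of at most $s$ balanced rectangles (Bova et al., 2016). So it suffices to show that a balanced rectangle $\mathcal R$ on which the query $f$ is constant has probability at most $(39/40)^{m/80}$.

Each side of the partition owns at least $m^2/3-2m\log_2m\ge0.32\,m^2$ cells. Call a row or column *mixed* if each side owns at least $m/20$ of its cells.

Suppose fewer than $m/20$ rows and fewer than $m/20$ columns are mixed. The owner of a uniformly random cell then differs from the majority owner of its row with probability below $0.1$. The same holds for its column. So the two majority owners differ with probability below $0.2$. But they are independent, and each side is the majority owner of the row with probability above $0.22$. They therefore differ with probability above $0.22$, a contradiction. By symmetry we may assume that at least $m/20$ rows are mixed.

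We have $\Pr[\mathcal R]=|\mathbb E[1_{\mathcal R}(-1)^f]|$. Condition on the indices picked by the columns. Their contribution to $(-1)^f$ becomes a product of one sign from each side. Row $r$, with index $a_r$, contributes the kernel

$$M_r(u,v)=(-1)^{y_{r,a_r}},$$

where $u$ and $v$ are the index bits and cells of that row owned by the two sides. Different rows use disjoint variables, and operator norms multiply under tensor products. Hence $\Pr[\mathcal R]\le\prod_r\|M_r\|$, with norms taken in $L^2$ of the uniform probability measures.

Every factor is at most 1. With independent uniform $u,u',v,v'$, the sum of the fourth powers of the singular values gives

$$\|M_r\|^4\le\mathbb E\big[M_r(u,v)\,M_r(u',v)\,M_r(u,v')\,M_r(u',v')\big].$$

Let row $r$ be mixed, and name the sides so that $u$ holds at least half of its index bits. With probability at least $1/20-m^{-1/2}\ge1/40$, the cell indexed by $(u,v)$ belongs to the side of $v$, and $u$ and $u'$ have different index bits. This event depends only on index bits. When it occurs, the value of that cell in $v$ appears in the first factor alone, so the conditional expectation is zero. Thus $\|M_r\|^4\le39/40$, and $\Pr[\mathcal R]\le(39/40)^{m/80}$.

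For the last claim, take the arithmetic operations performed by VE. Replace the entries of each coin's factor by its two literals, sums by OR, and products by AND. All other entries of LFI's factors are the constants 0 and 1. VE only multiplies factors derived from disjoint sets of original factors, so the circuit is decomposable. Its output for a regular value holds exactly when the expansion gives the query that value. A gap of at most $1/2$ requires one of the two outputs to certify mass at least $1/4$. ∎

*Proof of Proposition 4.* A minor-closed class of unbounded treewidth contains all planar graphs (Robertson and Seymour, 1986). Any Boolean circuit can be made planar, with polynomial overhead, by replacing each wire crossing with a gadget of three XOR gates (McColl, 1981). Treat the inputs as fair coins and the gates as `Apply` elements. All demand graphs are then planar. Bounds with gap below $1/3$ distinguish acceptance probability at most $1/3$ from acceptance probability at least $2/3$, and this problem is complete for promise-BPP. ∎
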